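# Multilevel solution of the σ-Laplace equation in O(N) operations per digit, with an application to variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we construct a deterministic multilevel method for minimizing $\frac1\sigma\int|\nabla v|^\sigma-L(v)$ over linear finite elements on nested quasi-uniform meshes, for any $1<\sigma<\infty$ and in any dimension. Without constraints, a known bound on the energy error is halved in $O(N)$ operations of exact real arithmetic, $N$ being the number of elements. The constant is independent of the number of levels, the load and the current approximation. The functional is not regularized, and nothing is assumed about the gradient of the solution. The coarse problems are sparse networks which approximate nonlinear Schur complements. For two-obstacle problems with polynomially bounded data, we deduce that the accuracy $\varepsilon$ is reached in $O(N\log^4(N/\varepsilon))$ operations.

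**Keywords:** multigrid and multilevel methods, non-quadratic minimization, p-Laplacian, optimal complexity, obstacle problems

**AMS subject classification:** 65N55, 65N30, 65K15, 65Y20

## 1 Introduction

Multigrid methods for obstacle problems go back to Mandel [20] and Kornhuber [14], among others. Non-quadratic functionals on $W^{1,\sigma}(\Omega)$, $\Omega\subset\mathbf R^d$, were treated by Tai and Xu [26] without constraints and by Badea [4] with constraints. In [5], Badea gave four algorithms for two-obstacle problems whose iterations cost $O(N)$ operations each.

An iteration of optimal cost gives a solver of optimal cost only if it converges linearly, at a rate independent of the number $J$ of levels. For $\sigma\ne2$, the error bounds in [5] decay like a power of the iteration number. Their constants grow polynomially in $J$ if $\sigma\ge d$, and exponentially if $\sigma<d$. For $\sigma=2$, Park [22] recently determined the sharp mesh dependence of monotone multigrid. For the $\sigma$-Laplace equation, Lee and Park [17] proved asymptotic linear convergence of additive Schwarz methods. Other approaches are the relaxed Kačanov iteration [11] and Loisel's barrier method [18], whose cost estimate contains logarithmic factors.

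The best worst-case bounds come from graph algorithms. Nearly linear complexity was obtained by Spielman and Teng [25] for Laplacian systems, and by Chen, Peng and Wang [8] for the corresponding obstacle problems. Convex problems separable over $m$ edges are solved in time $m^{1+o(1)}$ in [7], and the preprint [27] announces nearly linear time for minimum-cost flows. In these results, the cost per unknown and per digit still grows with the size of the problem. Koutis and Miller [15] removed this growth for linear problems on planar graphs.

We remove it here for the $\sigma$-Laplace equation. On nested quasi-uniform meshes, for every $1<\sigma<\infty$ and every $d$, a known bound $\varepsilon_0$ on the energy error is reduced to $\varepsilon$ in
$$CN\,(1+\log(\varepsilon_0/\varepsilon))$$
operations, with $C$ independent of $J$ and of the data (Theorem 4.2). To our knowledge, no such bound was known for any $\sigma\neq2$ and $d\ge2$. With two obstacles we do not reach the optimal order, and we prove the bound $O(N\log^4(N/\varepsilon))$ for polynomially bounded data (Theorem 4.3). The constants are very large, and we make no claim of practical efficiency.

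The coarse unknowns are the nodal values on the boundaries of the coarse elements. We approximate the nonlinear Schur complement of each coarse element by a sparse network, accurate in a limited range of energies. Covering all relevant energies would cost a factor $J$, and two observations avoid this. First, few subdomains can carry much more than the average energy, so these can be treated on the fine mesh. Second, the networks can be built from a crude reduction which is valid at all energies.

Several ingredients are adapted from earlier work. The outer iteration is the iterative refinement of [1], and the recursion is of AMLI type [3]. The repeated treatment of residuals follows Sherman [24]. Our networks are vertex sparsifiers in the sense of Moitra [21]. Their construction uses the averaging of Räcke [23] and Mądry [19], a Whitney-type extension as in Lee and Naor [16], and the mixed metrics and stars of length-constrained routing [12], [13].

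Section 2 contains an abstract descent result. In Section 3 we solve the problems posed on one subdomain. The multilevel method and the main theorems are given in Section 4. The Appendix, Section 5, constructs the sparse networks.

## 2 Abstract convergence results

Let $1<\sigma<\infty$, $q=\min(\sigma,2)$ and $p=\max(\sigma,2)$. Until Section 4, $C$ denotes constants depending only on $\sigma$. An *operation* is a memory access, a comparison, an arithmetic operation on reals, or the evaluation of a power, a logarithm or an integer part.

An even $C^1$ function $f\not\equiv0$ with $f\geq0$ and $f(0)=0$ is *admissible* if, for $t>0$, $f'(t)/t^{q-1}$ is nondecreasing and $f'(t)/t^{p-1}$ is nonincreasing. Such a function is convex and
$$qf(t)\le tf'(t)\le pf(t),\qquad \min(\theta^q,\theta^p)f(t)\le f(\theta t)\le\max(\theta^q,\theta^p)f(t).\tag{2.1}$$
For almost all $|t|\le M$ we have $f''(t)\le (p-1)f'(M)M^{1-q}|t|^{q-2}$. Hence $|f'(x)-f'(y)|\le Cf'(M)(|x-y|/M)^{q-1}$ on $[-M,M]$. For $0\le\theta\le1$ this gives the first of the inequalities
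$$\begin{aligned}&f(x+\theta y)-f(x)-\theta f'(x)y\le C\theta^q(f(x)+f(y)),\\&|f'(x)y|\le p(f(x)+f(y)),\end{aligned}\tag{2.2}$$
and the second follows from (2.1). The same argument applies to $f^{\ell}(t)=f((|t|-\ell)_+)$. Its Taylor remainder is at most $C\theta^q(f(x)+f(y))$, and $|(f^\ell)'(x)y|\le p(f^\ell(x)+f(y))$.

A *network* is a finite multigraph with an admissible function on each edge. We identify it with its energy
$$E(v)=\sum_ef_e(\nabla_ev),$$
where $\nabla_ev$ is the difference of the values of $v$ at the ends of $e$. For the functions used below, $f_e$, $f_e'$ and $f_e^{-1}$ can be evaluated in $O(1)$ operations. For a set $T$ of vertices, called terminals, $W_T$ is the space of functions vanishing on $T$. The *trace* of $E$ is
$$E^T(z)=\min\{E(v):v|_T=z\}.$$

We often use McShane's extension. Suppose the edges have lengths $d_e$, and $|z(t)-z(t')|$ is at most the length of every path between terminals $t,t'$. Then $v(x)=\min_{t\in T}(z(t)+\operatorname{dist}(t,x))$ extends $z$ and satisfies $|\nabla_ev|\le d_e$. On components without terminals we put $v=0$.

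For a subspace $W$ and a linear functional $r$, write
$$\|r\|_W=\sup\{r(v):v\in W,\ E(v)\le1\}.$$
We omit $W$ when it is the whole space.

**Definition 2.1.** *Let $\kappa\ge1$. A $\kappa$-solver for a network or a trace $E$ on $W$ is a procedure which, given $r$, returns $w\in W$ with $E(w)\le1$, such that $r(w)\ge1/\kappa$ whenever $\|r\|_W\ge1$.*

We apply such a solver to a functional $G$ which satisfies the following.

**Assumption 2.1.** *$G\ge0$ is convex and $C^1$, $G(0)=0$, and for $0\le\theta\le1$,*
$$\begin{aligned}&G(v+\theta w)\le G(v)+\theta G'(v)w+C_0\theta^q(E(v)+E(w)),\\&|G'(v)w|\le C_0(G(v)+E(w)).\end{aligned}$$

By (2.2), this holds for $G=E$ if $E$ is a network. In all our applications $C_0$ depends only on $\sigma$.

**Algorithm 2.1.** *Let $r$ and $v^0$ be given, with $E(v^0)\le1$. Put $\eta=1/(8\kappa)$, $\theta=(C_1\kappa)^{-(p+1)/(q-1)}$ and $n_0=\lceil4/(\theta\eta)\rceil$. For $0\le n<n_0$:*

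- *put $r^n=r-G'(v^n)$, and apply the $\kappa$-solver to $8r^n$ to get $w^n$;*
- *stop if $r^n(w^n)<\eta$, and otherwise put $v^{n+1}=v^n+\theta w^n$.*

**Theorem 2.1.** *Let $E$ be a network, let Assumption 2.1 hold, and let $C_1$ be a sufficiently large constant.*

*(i) Take $v^0=0$, and stop also as soon as $r(v^n)\ge1$. Then we obtain either a $v\in W$ with $G(v)\le1=r(v)$, or a functional $g$ with $\|g\|\le2C_0$ and $\|r-g\|_W<1/8$.*

*(ii) Take $G=E$ and $r=0$, and suppose that $E(v^*)\le1/4$ for some $v^*\in v^0+W$. Then the last iterate has energy at most $1/2$.*

*Proof.* Since $n_0\theta\le33\kappa$, convexity and (2.1) give $E(v^n)\le(34\kappa)^p$. Each step therefore decreases $G-r$ by at least
$$\theta\eta-2C_0\theta^q(34\kappa)^p\ge\theta\eta/2,$$
and $n_0$ steps decrease it by at least $2$. If the test $r^n(w^n)<\eta$ stops the algorithm, then $\|r^n\|_W<1/8$.

In case (i) we always have $G(v^n)\le r(v^n)$, and one of the two tests must occur. If $r(v^n)\ge1$, take $v=v^n/r(v^n)$. Otherwise $G(v^n)<1$, and we take $g=G'(v^n)$.

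In case (ii) the energy cannot decrease by $2$, so the algorithm stops. Since $E((v^n-v^*)/2)\le1$, we get $E(v^n)\le E(v^*)+E'(v^n)(v^n-v^*)\le1/2$. □

Thus $\kappa$ affects the number of steps, but not the quality of the result.

## 3 Problems on subdomains

In this section, $E$ is a network with $n\le k$ edges and $T$ is a set of terminals. The statements hold for every fixed $\delta>0$ and all $k\ge k_0(\sigma,\delta)$. The relative sizes of the functions $f_e$ are arbitrary. The following theorem is proved in the Appendix.

**Theorem 3.1.** *There is $c=c(\sigma,\delta)$ with the following property. For any $\lambda_0>0$, one can compute in $nk^\delta$ operations a network $\hat E$ with vertex set $T$ and at most $|T|\log^ck$ edges, such that $\hat E\le E^T$ everywhere and*
$$E^T(z)\le(\log^ck)(\hat E(z)+\lambda_0)\quad\text{if }\hat E(z)\le k^6\lambda_0.$$

In particular $\hat E$ and $E^T$ vanish on the same functions, so connected terminals remain connected.

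From now on, every vertex is assumed to be connected to $T$. For $\lambda>0$ we consider two tasks.

- *Restriction at energy $\lambda$.* Given $r$, find either (a) a $v\in W_T$ with $E(v)\le\lambda\le r(v)$, or (b) a functional $g$ with $g=r$ on $W_T$ and $|g(v)|\le C(\lambda+E(v))$ for all $v$.
- *Extension at energy $\lambda$.* Given $z$ on $T$, find an extension $v$ which satisfies $E(v)\le4^p\lambda$ if $E^T(z)\le\lambda$.

Given lengths $\ell_e$, merge $T$ into one vertex and take a minimum spanning tree. In the original graph this is a forest with one terminal in each component, which we call a *minimum forest*. In the merged graph, every edge $e$ is spanned by a path of tree edges no longer than $e$.

**Lemma 3.1.** *Given a $\kappa$-solver for $E$ on $W_T$, both tasks at energy $1$ can be performed with one minimum forest and $(C\kappa)^C\log k$ steps of Algorithm 2.1.*

*Proof.* Take a minimum forest for $\ell_e=f_e^{-1}(1)$. Let $\Pi v(x)$ be $v(x)$ minus the value of $v$ at the terminal of the component of $x$. Then $\Pi$ is a projection onto $W_T$. If $E(v)\le1$, then $|\nabla_e\Pi v|\le n\ell_e$, so $E(\Pi v/n^2)\le1$.

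For the restriction, apply Theorem 2.1(i) with $G=E$. Its first outcome is (a). In the second, with functional $g_0$, repeat with $2(r-g_0)$, and so on. These later functionals have $W_T$-norm below $1$, so the first outcome cannot occur for them. After $m$ rounds,
$$r=\sum_{i<m}2^{-i}g_i+2^{-m}r_m,\qquad\|r_m\|_{W_T}<1.$$
Take $2^m\ge n^2$, and replace $r_m$ by $r_m\circ\Pi$ to get $g$. Then $\|g\|\le4C_0+1$, which implies (b).

For the extension, suppose that $E(v^*)\le1$ and $v^*|_T=z$. Start from $v=v^*-\Pi v^*$, which is determined by $z$. It satisfies $E(v/\gamma)\le1$ with $\gamma=1+n^2$. While $\gamma\ge4$, Theorem 2.1(ii) applied to $v/\gamma$ gives a new extension for which $\gamma$ can be replaced by $2^{-1/p}\gamma$. After $O(\log k)$ rounds, $\gamma<4$. □

The next lemma plays the role of a smoothing property.

**Lemma 3.2.** *For $s\ge2$, one can compute in $O(n\log^2k)$ operations a set $T'\supset T$ with $|T'\setminus T|\le C(n/s)\log k$, such that $E$ has a $Cs^4\log k$-solver on $W_{T'}$ of cost $O(n\log^2k)$. If $2n\le s$, then $T'=T$.*

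*Proof.* Put $I=\lceil\log_2n\rceil$ and $\ell^i_e=f_e^{-1}(2^{-i})$ for $0\le i\le I$. A tree with vertex weights of total $m$ can be cut into pieces of weight at most $s$ by deleting at most $m/s$ vertices: repeatedly delete a lowest vertex whose remaining subtree weighs more than $s$. Apply this to the minimum forests of all the $\ell^i$, with the degrees as weights, and add the deleted vertices to $T$ to form $T'$.

Minimum forests for $T'$ can be chosen inside those for $T$. Call the components of the $i$-th one, with $T'$ removed, the *$i$-branches*. Each has total degree at most $s$.

Let $v\in W_{T'}$, $E(v)\le1$ and $r(v)\ge1$. Obtain $v_i$ from $v$ by setting it to zero on each $i$-branch incident to a forest edge with $|\nabla_ev|>\ell_e^i$. Then $v_0=v$, and $|\nabla_ev_i|\le2s\ell_e^i$ on all edges. Moreover, $v_i$ differs from $v$ on at most $s2^i$ vertices.

Put $v_{I+1}=0$. The function $u_i=v_i-v_{i+1}$ is supported on at most $3s2^i$ vertices and satisfies $|\nabla_eu_i|\le4s\ell_e^i$. For some $i$ we have $r(u_i)\ge1/(I+1)$.

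For each $i$-branch, maximize $r$ among the functions supported on it whose increments on the forest edges are $\pm\ell^i_e$. The signs are found in one traversal. Let $w_i$ be the sum of the maximizers for the $2^i$ best branches. Then $r(u_i)\le12s^2r(w_i)$. Also $E(w_i/2s)\le s2^i2^{-i}=s$, so $E(w_i/2s^2)\le1$. The solver returns the best of the functions $w_i/2s^2$. □

**Proposition 3.1.** *Restriction and extension at any energy can be performed in $nk^\delta$ operations.*

*Proof.* Dividing $E$ and $r$ by $\lambda$, we may take $\lambda=1$. Put $s=\lceil k^{\delta'}\rceil$. By Lemma 3.1, it suffices to construct an $s^5$-solver on $W_T$ of cost $ns^C$, and then to take $\delta'$ small.

Merge $T$ into one vertex. If $2n\le s$, use Lemma 3.2. Otherwise take $T'$ from that lemma. By Lemma 3.1, both tasks for $T'$ cost $ns^C$. Apply Theorem 3.1 to $T'$ with exponent $\delta'$ and $\lambda_0=1$. It gives a network $\hat E$ with at most $n/\sqrt s$ edges, for which we obtain a $\kappa'$-solver recursively. Write $\alpha=\log^ck$.

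Apply the restriction for $T'$ to $Mr$, where $M$ is a large constant times $\alpha\kappa'$. In case (a), return $v$, which satisfies $r(v)\ge1/M$. In case (b), the functional $r'=r-g/M$ depends only on the values on $T'$. Apply the recursive solver to $2r'$, extend the result at energy $2\alpha$, and divide it by $2\cdot4^p\alpha$. This gives $w$ with $E(w)\le1$.

If $r(v)\ge1\ge E(v)$ for some $v\in W_T$, then $2r'(v)\ge1\ge\hat E(v)$. Hence
$$r(w)\ge\frac1{C\alpha\kappa'}-\frac CM\ge\frac1M.$$
The recursion has depth $O(1/\delta')$. It therefore multiplies the factor $s^4$ only by a power of $\log k$. □

## 4 Multigrid methods

Let $\mathcal T_1,\dots,\mathcal T_J$, $J\ge2$, be nested conforming simplicial meshes of a bounded polyhedral domain $\Omega\subset\mathbf R^d$. We assume that they are uniformly shape regular and that the elements of $\mathcal T_l$ have diameters comparable to $2^{-l}$. Let $h=2^{-J}$, let $N$ be the number of elements of $\mathcal T_J$, and let $V_h$ be the continuous piecewise linear functions on $\mathcal T_J$ vanishing on $\partial\Omega$. From now on, $C$ may also depend on $d$, $\mathcal T_1$ and the mesh constants. The sign $\asymp$ means equality up to such constants.

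Our main example is
$$F(v)=\frac1\sigma\int_\Omega|\nabla v|^\sigma-L(v),\tag{4.1}$$
where the linear functional $L$ is given by its values on the nodal basis.

We merge the boundary nodes into one vertex, the *ground*, where all functions in $V_h$ vanish. A *$\sigma$-network* is a connected network on the nodes in which each element owns a bounded number of edges. These edges join nodes of the element to each other or to the ground, and
$$f_e'(t)=\max\{a_e,\min(|t|^{\sigma-2},b_e)\}\,t.\tag{4.2}$$
Here $0\le a_e\le b_e\le\infty$ are arbitrary, except that $a_e<\infty$ and $b_e>0$.

**Theorem 4.1.** *Every positive multiple of a $\sigma$-network has a deterministic $C$-solver on $V_h$ which costs $CN$ operations, setup included.*

The class (4.2) is invariant under $E\mapsto\gamma^{-\sigma}E(\gamma\,\cdot)$. It therefore suffices to treat a $\sigma$-network $E$ itself. We first construct the coarse problems and the algorithm.

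For $0\le i<J$, a *cell of generation $i$* is an element $D$ of $\mathcal T_{J-i}$. Let $E_D$ be the network owned by the fine elements in $D$. Let $\partial D$ consist of the ground and the nodes on the boundary of $D$, and write $S_D=E_D^{\partial D}$. There are $O(N2^{-di})$ such cells, each with $O(2^{di})$ edges and $|\partial D|=O(2^{(d-1)i})$. For $i\ge J$ the only cell is $\Omega$, whose boundary is the ground.

**Lemma 4.1.** *In $CN$ operations altogether, one can compute, for the cells $D$ of all generations $i<J$, networks $M_D$ on $\partial D$ with at most $2|\partial D|$ edges such that $M_D\le S_D\le C2^{Ci}M_D$.*

*Proof.* Consider a network of type (4.2) with at most $n$ edges and terminals $T$. For $x,y\in T$, let $a_{xy}$ be the maximum, over paths from $x$ to $y$, of the least $a_e$ on the path. Define $b_{xy}$ likewise. The corresponding maximin value of $tf_e'(t)$ is
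$$m_{xy}(t)=\max\{a_{xy},\min(|t|^{\sigma-2},b_{xy})\}\,t^2.$$
Indeed, the set $\{e:f_e'(t)/t\ge\omega\}$ equals $\{a_e\ge\omega\}$ if $\omega>|t|^{\sigma-2}$, and $\{b_e\ge\omega\}$ otherwise.

Put $m(z)=\max_{x,y}m_{xy}(z(x)-z(y))$. We claim that
$$m(z)/(pn^p)\le E^T(z)\le n\,m(z).\tag{4.3}$$
For the first inequality, any extension has an increment of at least $|z(x)-z(y)|/n$ on a maximin path. For the second, define $d_e$ by $d_ef'_e(d_e)=m(z)$. Every path from $x$ to $y$ then contains an edge with $d_e\ge|z(x)-z(y)|$, and we use McShane's extension.

Kruskal's algorithm gives two forests on $T$ which reproduce the values $a_{xy}$ and $b_{xy}$. Give their edges the parameters $(a_{xy},a_{xy})$ and $(0,b_{xy})$, respectively, omitting zero edges. Their union has the same values $a_{xy}$ and $b_{xy}$ as the original network, so it also satisfies (4.3). We let $M_D$ be this union divided by $pn^{p+1}$.

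The forests of a cell can be computed from those of its children, because paths split at the boundaries of the children. Generation $i$ thus costs $O((i+1)2^{-i}N)$ operations. □

Let $\delta>0$ be small, to be fixed below, and let $K_0$ be large depending on $\delta$. Constants which depend on these two choices are written $C_\delta$. Put $i_0=0$ and $i_j=2^{j-1}$ for $j\geq1$. We use the levels $j$ with $i_j<J$, numbered from fine to coarse.

At level $j$, "cell" means a cell of generation $i_j$, and *block* means a cell of generation $i_{j+1}$. The skeleton $\Gamma_j$ is the union of the boundaries of the cells, so $\Gamma_0$ contains all nodes. Write $k=k_j=K_02^{di_{j+1}}$, and note that $k_{j+1}\le k_j^2$.

For each cell $D$, take the union of the networks of Lemma 4.1 for its subcells of generation $\lfloor\delta i_j\rfloor$. Apply Theorem 3.1 to this union, with terminals $\partial D$, exponent $\delta/(4d)$ and $\lambda_0=1/(kN)$. We obtain networks $\hat E_D$ such that
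$$\hat E_D\le S_D,\qquad S_D\le\alpha_j\Big(\hat E_D+\frac1{kN}\Big)\ \text{ wherever }\hat E_D\le\frac{k^5}N,\tag{4.4}$$
with $1\le\alpha_j\le k^{C\delta}$. Together they have at most $k^\delta2^{-i_j}N$ edges. Their construction costs $C_\delta2^{-\delta i_j/2}N$, so the setup of all levels costs $C_\delta N$.

For a block $B$, put $\hat E_B=\sum_{D\subset B}\hat E_D$. If $K_0$ is large, both $E_B$ and $\hat E_B$ have at most $k$ edges. With $\ell_e=f_e^{-1}(k^4/N)$, define on $V_h$
$$G_j(v)=\sum_D\hat E_D(v)+\sum_ef_e^{\ell_e}(\nabla_ev).\tag{4.5}$$
By (2.2), the remark following it, and $\hat E_D\le E_D$, this functional satisfies Assumption 2.1 with $C_0$ independent of $j$. Its second sum involves the fine mesh, but vanishes on almost all blocks.

**Algorithm 4.1 (level $j$).** *Given a functional $r$ on $\Gamma_j$, run Algorithm 2.1 as in Theorem 2.1(i), with $G=G_j$ and the functional $(2C_0+1)r$. In the first outcome return $v|_{\Gamma_j}/(C_2\alpha_j)$, and in the second return $0$.*

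*At the start all blocks are closed. A block becomes open, for the rest of the run, when an energy $\lambda>k^3/N$ is first tried in it. Local tasks have terminals $\partial B$, and use $\hat E_B$ if $B$ is closed and $E_B$ if it is open. The solver needed by Algorithm 2.1 treats a functional $\varrho$ as follows, with a number $M$ fixed in the proof.*

- *Restriction. In each block, apply the restriction to the part of $M\varrho$ interior to $B$, at $\lambda=1/N,2/N,4/N,\dots$, until (b) occurs with a functional $g_B$. Keep the last function $v_B$ given by (a), and the energy $\lambda_B'$ at which it was found. As soon as $\sum_B\lambda_B'\ge1$, return $w=\sum_Bv_B/(3C_2\alpha_j)$.*
- *Coarse correction. Otherwise put $g=\sum_Bg_B/M$, and apply level $j+1$ to $2(\varrho-g)$ to get $z$. If $j$ is the last level, take $z=0$.*
- *Extension. In each block, extend $z$ at $\lambda=1/N,2/N,\dots$, until the result $v_B$ has energy at most $4^p\lambda$. Return the function $w$ which equals $v_B/(3C_2\alpha_j)$ on each $B$.*

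*A function $v_B$ obtained from $\hat E_B$ is defined only on $\Gamma_j$. It is completed by the extension for $E_B$, with terminals $\Gamma_j\cap B$, at energy $(4^p+1)\alpha_j\lambda$. These completions are computed only if and when $B$ is opened.*

*Proof of Theorem 4.1.* Take $C_2$ large, depending only on $\sigma$. We prove by descending induction that level $j$ is a $\kappa_j$-solver for the trace $E^{\Gamma_j}$, where $\kappa_j=(2C_0+1)C_2\alpha_j$. Beyond the last level the skeleton is the ground, and we put $\kappa_{j+1}=1$.

*Step 1.* We analyze one call of the inner solver, assuming that $\varrho$ has no component at the nodes outside $\Gamma_j$ in closed blocks. By (4.4), every completed function $v_B$ obtained at energy $\lambda$ satisfies
$$E_B(v_B)\le C_2\alpha_j\lambda.\tag{4.6}$$

If the restriction returns a function, then $\sum_B\lambda'_B\le2$. Hence $E(w)\le1$ and $\varrho(w)\ge1/(3C_2\alpha_jM)$.

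Otherwise, the last energies tried in the blocks have sum at most $3$. Since $\hat E_B\le E_B$, we get $\|g\|\le C/M$. Also $\varrho-g$ depends only on the values on $\Gamma_{j+1}$. By induction, $\sum_BS_B(z)\le1$. The extension in $B$ ends at some $\lambda\le1/N+2S_B(z)$, so these energies also have sum at most $3$. Thus (4.6) gives $E(w)\le1$.

Take $M$ to be a large constant times $\alpha_j\kappa_{j+1}$. If $\|\varrho\|_{V_h}\ge1$, then $2(\varrho-g)$ has norm at least $1$ for $E^{\Gamma_{j+1}}$, and
$$\varrho(w)\ge\frac1{6C_2\alpha_j\kappa_{j+1}}-\frac CM\ge\frac1M.$$
So on such functionals the procedure is a $\bar\kappa$-solver for $E$, with $\bar\kappa=3C_2\alpha_jM\le k^{C\delta}$. In particular $n_0\le k^{C\delta}$.

*Step 2.* We verify the assumption of Step 1 by induction on $n$. If $B$ is still closed, (4.6) gives $E_B(w^m)\le k^3/N$ for all $m<n$. Therefore, for small $\delta$,
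$$E_B(v^n)\le(33\bar\kappa)^pk^3/N\le k^4/N.$$
All terms of the second sum in (4.5) which belong to $B$ then vanish, together with their derivatives. Hence $r^n$ has the required support. It also follows that the postponed completions are not needed to evaluate $r^n$, $r^n(w^n)$ or $r(v^n)$.

*Step 3.* If $r$ has norm at least $1$, the second outcome of Theorem 2.1(i) is impossible. Consider the first outcome, in which $G_j(v)\le1$. On cells with $\hat E_D(v)\le k^5/N$ we use (4.4). On the other cells,
$$S_D(v)\le E_D(v)\le2^p\Big(\sum_{e\in D}f_e^{\ell_e}(\nabla_ev)+\frac{k^5}N\Big)\le2^p\Big(\sum_{e\in D}f_e^{\ell_e}(\nabla_ev)+\hat E_D(v)\Big).$$
Summation gives $E^{\Gamma_j}(v|_{\Gamma_j})\le C_2\alpha_j$, which completes the induction. At level $0$, $\kappa_0$ is a constant.

*Step 4.* We count the operations. In one call of the inner solver, all the energies tried have sum $O(1)$. Hence only $O(N/k^3)$ trials have $\lambda>k^3/N$, and at most $Cn_0N/k^3$ blocks are opened during a run. Each block has $O(\log k)$ further trials per call, and at most one completion per call.

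By Proposition 3.1, a run of level $j$ costs, apart from its recursive calls, at most
$$k_j^{C\delta}(2^{-i_j}+k_j^{-2})N.$$
The number of runs of level $j$ is at most $\prod_{l<j}k_l^{C\delta}\le C_\delta^j2^{C\delta i_j}$. The total cost is thus at most
$$N\sum_{j\ge0}C_\delta^{j+1}2^{(C\delta-1)i_j}.$$
Here $C$ does not depend on $\delta$. Fix $\delta$ so that $C\delta\le1/2$. Since $i_j=2^{j-1}$, the series converges. □

We now return to the minimization problem. Write
$$R_F(u;v)=F(u+v)-F(u)-F'(u)v.$$

**Assumption 4.1.** *$F$ is convex and $C^1$ on $V_h$, and has a minimizer. For each $u$, one can compute in $CN$ operations $F(u)$, $F'(u)$ and a positive multiple $E_u$ of a $\sigma$-network such that*
$$C_3^{-1}E_u(v)\le R_F(u;v)\le C_3E_u(v)\quad\text{for all }v\in V_h.$$

For (4.1), we use the classical estimate (see [6])
$$R_{|\cdot|^\sigma}(X;Y)\asymp(|X|+|Y|)^{\sigma-2}|Y|^2,\qquad X,Y\in\mathbf R^d.\tag{4.7}$$
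For each edge $e$ of each element, put $x_e=h|\nabla u|$ on that element. Shape regularity gives
$$R_F(u;v)\asymp h^{d-\sigma}\sum_e(x_e+|\nabla_ev|)^{\sigma-2}|\nabla_ev|^2.\tag{4.8}$$
The terms are comparable to the functions (4.2), with $(a_e,b_e)=(x_e^{\sigma-2},\infty)$ if $\sigma\ge2$ and $(a_e,b_e)=(0,x_e^{\sigma-2})$ if $\sigma<2$. So Assumption 4.1 holds with $C_3\le C$. It remains valid if we add arbitrary nonnegative multiples of the squared nodal values, since these are edges to the ground with $a_e=b_e$.

**Theorem 4.2.** *Let $F$ be given by (4.1), or more generally satisfy Assumption 4.1. Given $u^0\in V_h$, a bound $\varepsilon_0\ge F(u^0)-\min_{V_h}F$ and $0<\varepsilon\le\varepsilon_0$, one can compute deterministically a $v\in V_h$ with $F(v)-\min_{V_h}F\le\varepsilon$ in*
$$CN\,(1+\log(\varepsilon_0/\varepsilon))$$
*operations. The constant depends only on $\sigma$, $d$, $\mathcal T_1$, the mesh constants and those of Assumption 4.1.*

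*Proof.* Given $u$ and $\tau>0$, apply the solver of Theorem 4.1 for $E_u/\tau$ to the functional $r=-C_3F'(u)/\tau$. Call the result $w$.

Suppose that $F(u)-F(u^*)\ge\tau$, where $u^*$ is the minimizer. Then
$$t:=-F'(u)(u^*-u)=F(u)-F(u^*)+R_F(u;u^*-u)\ge\tau.$$
By convexity, $v=\tau(u^*-u)/(C_3t)$ satisfies $E_u(v)\le\tau$ and $r(v)=1$. Therefore
$$F(u+\theta w)\le F(u)-\theta\tau/C+C_3\theta^q\tau\le F(u)-c_0\tau$$
for suitable constants $\theta,c_0>0$.

So each such step either lowers $F$ by $c_0\tau$ or shows that the error is below $\tau$. An error bound $2\tau$ is thus reduced to $\tau$ in a bounded number of steps. We repeat this with $\tau=\varepsilon_0/2,\varepsilon_0/4,\dots$. □

Finally, we consider the two-obstacle set
$$K=\{v\in V_h:\varphi\le v\le\psi\},\qquad\varphi,\psi\in V_h,\quad\varphi\le\psi.$$
We follow the path of an exponential penalty, controlling Newton steps in the maximum norm in the spirit of [10].

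**Theorem 4.3.** *Let $F$ be given by (4.1). Let $U\geq 2$ bound $N$, $1/\varepsilon$, $|\varphi|$, $|\psi|$ and the moduli of the values of $L$ on the nodal basis. Then one can compute deterministically a $v\in K$ with $F(v)-\min_KF\le\varepsilon$ in $CN\log^4U$ operations.*

*Proof.* *Step 1.* For $u\in K$, put
$$\Phi(v)=F'(u)v+C_4h^{d-\sigma}\sum_eR_{|\cdot|^\sigma}(x_e;\nabla_ev).$$
By (4.7) and (4.8), we can fix $C_4$ so that $F(u+v)\le F(u)+\Phi(v)$. If $u^*$ minimizes $F$ on $K$, then for a small constant $\theta$,
$$\Phi(\theta(u^*-u))\le\theta F'(u)(u^*-u)+C\theta^qR_F(u;u^*-u)\le\theta(F(u^*)-F(u)).$$
Minimizing $\Phi$ over $K-u$ thus multiplies the energy error by at most $1-\theta$. The initial error is at most $U^C$. It suffices to solve $O(\log U)$ such problems to a maximum-norm accuracy $U^{-C}$, truncating each result at the obstacles.

We fix one of these problems. We again call its obstacles $\varphi,\psi$, and denote its solution by $v_*$.

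*Step 2.* We need a comparison principle. Fix $\epsilon=U^{-C}$. Consider a function $v'$ bounded by $U^C\Lambda$, where $\Lambda$ is a sufficiently large multiple of $\log U$. Let $t\ge0$. We claim:

(∗) *If the nodal component of $\Phi'(v)-\Phi'(v')$ is at most $2e^{-\Lambda}$ wherever $v-v'>t$, then $v-v'\le t+\epsilon$.*

Put $\xi=(v-v'-t)_+$. On each edge, $\nabla_e\xi$ lies between $0$ and $\nabla_e(v-v')$. Hence
$$R_\Phi(v';\xi)\le(\Phi'(v)-\Phi'(v'))\xi\le CNe^{-\Lambda}\|\xi\|_\infty.$$
If $\|\xi\|_\infty>\epsilon$, convexity allows us to scale $\xi$ down to norm $\epsilon$, keeping the inequality between the outer terms. Some edge then has an increment of at least $\epsilon/(CN)$. So (4.7) gives $R_\Phi(v';\xi)\ge(U\Lambda)^{-C}$, a contradiction.

*Step 3.* At each node, let
$$\beta_\eta(t)=e^{(t-\psi)/\eta}-e^{(\varphi-t)/\eta},$$
and let $v_\eta$ solve $\Phi'(v_\eta)+\beta_\eta(v_\eta)=0$. If $\eta$ exceeds the moduli of the obstacles, then $|\beta_\eta(0)|\le e$, and testing with $v_\eta$ bounds it by $U^C$ uniformly in $\eta$. So $\|v_{\eta_0}\|_\infty\le\eta_0/4$ for some $\eta_0=U^C$. We only use $100\epsilon\le\eta\le\eta_0$, and prove three estimates. Each follows by applying (∗) in both directions.

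First,
$$\|v_\eta-v_*\|_\infty\le\Lambda\eta+\epsilon.\tag{4.9}$$
Indeed, where $v_\eta>v_*+\Lambda\eta$, the second exponential is at most $e^{-\Lambda}$. At such a node, either $v_*<\psi$ and $\Phi'(v_*)\ge0$, or the first exponential is at least $e^\Lambda\ge|\Phi'(v_*)|$.

Second, for $\eta'=\eta(1-1/(20\Lambda))$,
$$\|v_\eta-v_{\eta'}\|_\infty\le\eta/10+\epsilon.\tag{4.10}$$
By (4.9), all the exponents which occur are at most $2\Lambda$. An exponential whose exponent is below $-2\Lambda$ is negligible in (∗). For the others, the change of parameter is compensated by a shift of the argument by $2\Lambda(\eta-\eta')=\eta/10$.

Third, suppose that $\|v-v_\eta\|_\infty\le\eta/4$, and let $v^+$ solve
$$\Phi'(v^+)+\beta_\eta(v)+\beta_\eta'(v)(v^+-v)=0.\tag{4.11}$$
Since $|\beta_\eta''|\le\beta_\eta'/\eta$, the linearization error at $v_\eta$ is at most $(e^{1/4}-5/4)\eta\beta_\eta'(v)\le\eta\beta_\eta'(v)/25$. Hence
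$$\|v^+-v_\eta\|_\infty\le\eta/25+\epsilon.\tag{4.12}$$

*Step 4.* Equation (4.11) is an unconstrained minimization satisfying Assumption 4.1, with data bounded by $U^C$. By Theorem 4.2 and (4.7), it is solved to maximum-norm accuracy $\epsilon$ in $O(N\log U)$ operations.

By (4.10) and (4.12), the result is within $\eta'/4$ of $v_{\eta'}$. We can therefore start from $v=0$ at $\eta_0$ and repeat. After $O(\log^2U)$ steps, (4.9) gives the required accuracy, provided the exponent in $\epsilon$ was taken large enough. □

**Remark 4.1.** 1) Suppose that, without constraints, the energy of the discrete solution on $\mathcal T_l$ exceeds the continuous minimum by at most $C_*2^{-\beta l}$, with known $C_*,\beta>0$. In nested iteration, each mesh then needs a bounded number of halvings. So the accuracy $C_*h^\beta$ is reached in $O(N)$ operations altogether.

2) Assumption 4.1 also holds for $\frac12\int\omega|\nabla v|^2-L(v)$, with any $\omega>0$ constant on each fine element. Theorem 4.2 is therefore uniform in the coefficient for these linear problems, in any dimension.

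3) We do not know whether the bound of Theorem 4.2 holds with obstacles. We have not treated graded meshes or rounding errors.

## 5 Appendix

We prove Theorem 3.1. A *hinge network* is a graph energy
$$H(v)=\sum_ec_e(|\nabla_ev|-\ell_e)_+$$
with positive capacities $c_e$ and lengths $\ell_e$. We call $(|\nabla_ev|-\ell_e)_+$ the *excess* on $e$. The network is *bounded* if its size and all $c_e^{\pm1},\ell_e^{\pm1}$ are at most $k^{O(1)}$. The notation $\tilde O$ hides powers of $\log k$, and the constants may depend on $\delta$.

Two hinge networks are *equivalent on $T$* if
$$H_1^T(z)\le H_2^T(\Theta z)\quad\text{and}\quad H_2^T(z)\le H_1^T(\Theta z)$$
for all $z$, with $\Theta=\tilde O(1)$. By convexity, factors $\tilde O(1)$ in front of an energy can be absorbed in $\Theta$. Equivalence is preserved if we round the data to powers of two. It is also preserved if we replace a subnetwork by one equivalent to it on its terminals and its vertices shared with the rest.

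**Lemma 5.1.** *Let $H$ be bounded, with $n$ edges. Suppose each $u\notin T$ has "anchor" edges to $T$, of a common length $\ell_u$ and total capacity $c_u$. Suppose its other edges have lengths at least $\ell_u$ and total capacity at most $c_u$. Then an equivalent bounded network with vertex set $T$ can be computed in $\tilde O(n)$ operations.*

*Proof.* Replace $u$ by a hypercube with $M=2^r\in[\deg u,2\deg u)$ vertices, called slots. Its edges have length $\ell_u$ and capacity $c_u/M$. Identify each slot with the terminal end of an anchor, using an anchor of capacity $c$ at most $2Mc/c_u$ times. This is possible because $\sum\lfloor2Mc/c_u\rfloor\ge M$.

Split each old edge into equal parallel parts, of capacity at most $c_u/M$ for each of its ends $u\notin T$. This gives $O(n)$ parts. Attach each part to a currently least loaded slot. Every slot then meets capacity at most $(r+3)c_u/M$.

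The increments on an old edge and on the corresponding new edge differ by at most two terms $|z(\text{slot})-v(u)|$. The increment on a hypercube edge is at most two such terms. So, in both directions, it suffices to control
$$\frac{c_u}M\sum_{\text{slots}}\big(|z(\text{slot})-v(u)|-(r+1)\ell_u\big)_+.$$
Given $v$, this is at most twice the energy of the anchors. Given $z$, let $v(u)$ be the mean over the slots. Join each ordered pair of slots by changing their coordinates in order, which uses every hypercube edge $M$ times. By Jensen's inequality, the expression is then at most the energy of the hypercube. □

**Lemma 5.2.** *Given a bounded network with $n$ edges on a vertex set $V$, one can compute in $\tilde O(nk^\delta)$ operations an equivalent bounded network on $V$ with $\tilde O(|V|)$ edges.*

*Proof.* We use the following result of [9]. For fixed $\delta>0$, the vertices of a graph with $m$ edges can be partitioned deterministically, in $O(m^{1+\delta})$ time, so that at most half of the edges join different parts and each part induces a graph of conductance at least $(\log m)^{-O(1)}$.

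Round the lengths, merge parallel edges of equal length, and round the capacities. This gives $\tilde O(1)$ simple graphs, each with one length $\ell$ and one capacity $c$. Repeated use of [9] partitions their edges into graphs $X$ of conductance $1/\tilde O(1)$, with each vertex in $\tilde O(1)$ of them. Replace each $X$ by a star with a new center, whose edge to $x$ has length $\ell$ and capacity $c\deg_Xx$.

Each edge of $X$ is spanned by two edges of the star, which gives one inequality. For the other, give the center the degree-weighted mean of $z$. By Cheeger's inequality, after $t=\tilde O(1)$ steps the transition probabilities of the lazy random walk on $X$ are at least half of the stationary ones. Apply Jensen's inequality, and then the triangle inequality along the stationary walk. The energy of the star at $z/t$ is then at most twice that of $X$ at $z$. Lemma 5.1 removes the centers. □

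**Lemma 5.3.** *Let $H$ be bounded, with $n$ edges, and let $s\ge2$. In $\tilde O(ns^2)$ operations one can compute $m=\tilde O(s)$ bounded networks $H_1,\dots,H_m$, each with $\tilde O(n)$ edges, on vertex sets $T_\omega\supset T$ of $H$ with $|T_\omega\setminus T|=\tilde O(n/s)$, such that*
$$H^{T_\omega}(z)\le H_\omega(\Theta z),\qquad\frac1m\sum_\omega H_\omega(v|_{T_\omega})\le H(\Theta v),\qquad\Theta=\tilde O(1).\tag{5.1}$$

*Proof.* *Step 1.* We recall the sparse covers of [2]. For any edge lengths, one can compute in $\tilde O(n)$ operations a family of subtrees of diameter at most $A=O(\log k)$, $A\ge1$, such that each vertex lies in $O(\log k)$ trees and each ball of radius $2$ lies in some tree.

To do so, proceed in rounds, each starting with the whole graph and no marks. Grow a ball in the remaining graph around an unmarked vertex whose ball of radius $2$ is not yet covered. Stop at a radius $t$ such that passing to $t+4$ at most doubles both the total degree and the number of such vertices. Remove the ball of radius $t+2$, output its shortest-path tree, and mark the ball of radius $t+4$. Unmarked vertices keep their balls of radius $2$ intact, so each round covers at least half of the uncovered balls.

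*Step 2.* Take masses $\mu_e\ge1$ with $\sum\mu_e\le2n$, and put $y_e=\mu_e/c_e$. A *shape* is a pair $(a,b)$ of powers of two in a sufficiently large range $[k^{-O(1)},k^{O(1)}]$. Shapes are ordered componentwise. For each shape, take a cover for the lengths $\ell_e/a+y_e/b$, and add all single vertices to it as trees.

Give every tree $S$ a root, and put
$$\mu(S)=\sum_{x\in S}\sum_{e\ni x}\mu_e,\qquad\nu(x)=\sum_{S\text{ rooted at }x}\mu(S).$$
As in Lemma 3.2, cut every tree into pieces of $\nu$-weight at most $s$. Adding the $\tilde O(n/s)$ deleted vertices to $T$ gives $T'$. Call a tree *small* if it is a single vertex or is disjoint from $T'$.

A *label* is a triple $(S,a,b)$, where $S$ is a small tree of shape at most $(a,b)$ whose root lies in a tree of shape $(a,b)$ meeting $T'$. Follow one such tree from this root to a first vertex of $T'$, the *terminal of the label*. Each $x\in S$ *carries* the label, and is joined to its terminal through the root by a walk with $\ell\le2Aa$ and $y\le2Ab$. Each $x\in T'$ also carries the label $(\{x\},0,0)$, with terminal $x$. A vertex carries $\tilde O(1)$ labels.

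For every edge $e=xx'$, every label $(S,a,b)$ of $x$ and every label $(S',a',b')$ of $x'$, join the two terminals by a new edge $e'$ with
$$\ell_{e'}=a+\ell_e+a',\qquad y_{e'}=b+y_e+b',\qquad c_{e'}=\mu_e/y_{e'}.$$
Let $H'$ be the resulting network on $T'$.

*Step 3.* We prove the first inequality of (5.1) for $H'$. Given $z$, let $\epsilon_e$ be the largest ratio of excess to $y_{e'}$ among the edges generated by $e$, or $0$ if there are none. Put $\xi_e=y_e\epsilon_e$. Then $\sum c_e\xi_e\le H'(z)$. By McShane's extension, it suffices to prove, for every simple path $\pi$ between $t,t'\in T'$, that
$$|z(t)-z(t')|\le\tilde O(1)\,(\ell(\pi)+\xi(\pi)).\tag{5.2}$$

Call a subpath $Q$ *anchored* if one of its vertices is joined to $T'$ by a walk with $\ell\le2A\ell(Q)$ and $y\le2Ay(Q)$. This property passes to longer subpaths. A nontrivial $Q$ lies in a tree of the least shape dominating $(\ell(Q),y(Q))$. If $Q$ is not anchored, that tree is small.

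Measure distances along $\pi$ by $y$. For a vertex $x$ of $\pi$, let $r(x)$ be the least radius for which the closed ball $Q(x)\subset\pi$ around $x$ is anchored. Then $r$ is $1$-Lipschitz and vanishes at both ends.

If $r(x)>0$, the open ball of this radius is not anchored, so it lies in a small tree $S(x)$ as above. The root of $S(x)$ is joined to $T'$ by a walk with $\ell\le5A\ell(Q(x))$ and $y\le5Ay(Q(x))$. Hence there is a label $(S(x),a(x),b(x))$ with
$$a(x)\le10A\ell(Q(x)),\qquad b(x)\le20Ar(x).$$
If $r(x)=0$, we use $(\{x\},0,0)$.

Start at $x_0=t$, and let $x_{j+1}$ be the first later vertex at distance at least $r(x_j)/4$ from $x_j$. This sequence ends at $t'$. Let $P_j$ be the subpath from $x_j$ to $x_{j+1}$, and put $Y=y(P_j)$. Then $r(x_j)\le4Y$ and $r(x_{j+1})\le5Y$.

If $Y<r(x_j)/2$, all of $P_j$ lies in both $S(x_j)$ and $S(x_{j+1})$. Otherwise its last edge has $y_e\ge Y/2$ and joins these two trees. In either case, some edge of $P_j$ joins the two trees and has $\epsilon_e\le2\xi(P_j)/Y$. So the terminals $t_j$ of the labels satisfy
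$$|z(t_j)-z(t_{j+1})|\le a(x_j)+a(x_{j+1})+\ell(P_j)+CA\,\xi(P_j).$$

The points $x_j$ with $r(x_j)\in[\Delta,2\Delta)$ are at least $\Delta/4$ apart. An edge therefore belongs to $Q(x_j)$ for $O(1)$ of them, and for $O(\log k)$ indices in all. Thus $\sum_ja(x_j)\le\tilde O(1)\ell(\pi)$, and summation gives (5.2).

*Step 4.* Each new edge $e'$ corresponds to a walk in $H$ with $\ell\le2A\ell_{e'}$ and $y\le2Ay_{e'}$. For an old edge $i$, let $c_i\gamma_i$ be the total capacity of the walks through $i$, counted with multiplicity. Then
$$H'(v/2A)\le\sum_i\gamma_ic_i(|\nabla_iv|-\ell_i)_+,\qquad\sum_i\mu_i\gamma_i\le2A\sum_{e'}c_{e'}y_{e'}\le\beta n,$$
with $1\le\beta=\tilde O(1)$.

A passage through $i$ of a walk generated by $e$ adds at most $2A\mu_e/\mu_i$ to $\gamma_i$. The passages through $e$ as the middle edge thus contribute $\tilde O(1)$. A label with tree $S$ whose walks use $i$ contributes $\tilde O(\mu(S))$. There are two ways in which this can happen.

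- The edge $i$ lies in $S$. There are $\tilde O(1)$ such labels, and each has $\mu(S)\le s$.
- The root of $S$ lies in one of the $\tilde O(1)$ pieces meeting $i$. The masses of these trees sum to $\tilde O(s)$, by the definition of $\nu$.

Hence $\gamma_i\le\bar\gamma=\tilde O(s)$. All walks have $O(s)$ edges, so $H'$ and $\gamma$ are computed in $\tilde O(ns)$ operations.

Finally, start with weights $w_i=1$, and repeat the construction $m=\lceil\bar\gamma\log_2(2n)\rceil$ times. In each round use $\mu_i=1+nw_i/\sum w$, and then multiply $w_i$ by $1+\gamma_i/\bar\gamma$. A round increases $\sum w$ by a factor of at most $e^{\beta/\bar\gamma}$, and $w_i$ by a factor of at least $2^{\gamma_i/\bar\gamma}$. So the average of each $\gamma_i$ is at most $3\beta$, which proves the second inequality of (5.1). □

**Proposition 5.1.** *Given a bounded network $H$ with $n$ edges, one can compute in $nk^\delta$ operations an equivalent bounded network with vertex set $T$ and $\tilde O(|T|)$ edges.*

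*Proof.* Apply Lemma 5.3 with $s=\lceil k^{\delta'}\rceil$. We replace each $H_\omega$ by an equivalent network on $T$. By (5.1), the average of these networks is equivalent to $H$, and Lemma 5.2 gives it the required size.

Put $Z=T_\omega\setminus T$, and round the lengths of $H_\omega$. Keep the edges within $T$, and apply Lemma 5.2 to those within $Z$. For each $u\in Z$ and each length $\ell$, consider the edges of length $\ell$ from $u$ to $T$, of total capacity $c$. Move their end $u$ to a new vertex $u_\ell$, and join $u_\ell$ to $u$ by an edge of length $\ell$ and capacity $c$. The choice $v(u_\ell)=v(u)$ and the triangle inequality show that this preserves equivalence.

The edges within $Z$ and the edges $uu_\ell$ form a network of size $\tilde O(n/s)$. Replace it recursively by an equivalent network $H^c$ on the vertices $u_\ell$. After dilating the argument of $H^c$, we may assume that it is at most the trace it replaces. Testing this with a function equal to $t$ at $u_\ell$ and $0$ elsewhere gives
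$$\sum_{e\ni u_\ell}c_e(t-\ell_e)_+\le c(t-\ell)_+\quad\text{for all }t>0.$$
So the edges of $H^c$ at $u_\ell$ have lengths at least $\ell$ and total capacity at most $c$. Lemma 5.1 now removes all the $u_\ell$.

The recursion makes $\tilde O(s)$ calls of size $\tilde O(n/s)$, and ends when $Z$ is empty. Its depth is $O(1/\delta')$, so the networks stay bounded and the dilation stays $\tilde O(1)$. Using Lemma 5.2 with exponent $\delta'$, the total cost is $\tilde O(ns^2)$. We take $\delta'=\delta/3$. □

The next lemma removes the assumption of boundedness.

**Lemma 5.4.** *Let $H$ have $n\le\Lambda$ edges with $1\le c_e\ell_e\le\Lambda$, where $3\le\Lambda\le k^{O(1)}$. In $nk^\delta$ operations one can compute a hinge network $H'$ on $T$ with $\tilde O(|T|)$ edges such that $H'(z)\le H^T(\Theta z)$ for all $z$, and $H^T(z/\Theta)\le H'(z)$ whenever $H'(z)\le\Lambda$. Here $\Theta=\tilde O(1)$.*

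*Proof.* Put $P=\Lambda^4$, and say that $e$ has class $i$ if $P^i\le\ell_e<P^{i+1}$. For each nonempty class $i$, form a network $H_i$ as follows. Contract the edges of class at most $i-2$. Represent each resulting cluster by one of its vertices, which is a terminal if possible. Keep the edges of classes $i-1$ and $i$, with lengths $\ell_e+P^i/\Lambda$ and capacities $\min(c_e,\bar c_i)$, where $\bar c_i=\Lambda^2P^{-i}$. Note that $\bar c_i$ bounds the total capacity of class $i$.

Components of $H_i$ with fewer than two terminals do not affect its trace. Let $T_i$ be the terminals of the other components. If $m_i$ is the number of components containing terminals in the graph of classes at most $i$, then $|T_i|\le2(m_{i-2}-m_i)$. Hence $\sum|T_i|\le4|T|$.

Each $H_i$ is bounded after rescaling, and together they have at most $2n$ edges. We let $H'$ be the sum of the networks given for them by Proposition 5.1. It remains to compare $\sum_iH_i^{T_i}$ with $H^T$.

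Given $v$, use its values at the representatives. The excess on an edge of $H_i$ is at most its original excess plus the sum of the excesses on the contracted edges. An edge $e$ of class $j$ is charged through contractions with total capacity at most
$$\sum_{i\ge j+2}n\bar c_i\le P^{-j-1}\le c_e.$$
So $\sum_iH_i^{T_i}\le3H^T$.

Conversely, suppose that $\sum_iH_i^{T_i}(z)\le\Lambda$. Take minimizing extensions, with excesses $\xi_e^i$. Every increment in $H_i$ is at most $3\Lambda P^{i+1}$. By induction on $i$, the values of $z$ at terminals connected by edges of class at most $i$ differ by at most $4\Lambda^2P^{i+1}$. For a path $\pi$ between terminals $t,t'$ whose highest class is $i$, it follows that
$$|z(t)-z(t')|\le3\ell(\pi)+\sum_{e\in\pi\cap H_i}\xi_e^i.$$

Assign $\xi_e^i$ to $e$ if the capacity of $e$ was not reduced in $H_i$. Otherwise add it to every edge of class $i$. The resulting numbers $\xi_e$ satisfy $\sum c_e\xi_e\le\sum_iH_i^{T_i}(z)$. McShane's extension for the lengths $3\ell_e+\xi_e$ gives $H^T(z/3)\le\sum_iH_i^{T_i}(z)$. □

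*Proof of Theorem 3.1.* Multiplying $E$ by a constant, we may assume that $\lambda_0=k$. For each edge $e$ and each power of two $\lambda\in[1,k^8]$, introduce a hinge edge of length $\ell_{e\lambda}=f_e^{-1}(\lambda)$ and capacity $\lambda/\ell_{e\lambda}$. Apply Lemma 5.4 to the resulting network $H$, with $\Lambda=k^8$ and exponent $\delta/2$, to get $H'$.

Let $\rho$ be the admissible function with $\rho'(t)=\min(t^{p-1},t^{q-1})$ for $t>0$. Summing geometric series gives
$$\rho(t)\asymp\min(t^p,t^q)\asymp\sum_{i\in\mathbf Z}\omega_i(2^{-i}t-1)_+,\qquad\omega_i=\min(2^{pi},2^{qi}).$$
Put $E_0(z)=\sum_{e\in H'}c_e\ell_e\,\rho(\nabla_ez/\ell_e)$. Then $H'\le CE_0$. For any extension $v$ of $z$,
$$E_0(z)\le C\sum_i\omega_iH(2^{-i}\Theta v)\le C\sum_{e,\lambda}\lambda\,\rho(\Theta\nabla_ev/\ell_{e\lambda})\le\beta E(v),$$
with $\beta=\tilde O(1)$ by (2.1). So $\hat E=E_0/\beta$ satisfies $\hat E\le E^T$.

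Suppose now that $\hat E(z)\le k^6\lambda_0=k^7$. For large $k$, Lemma 5.4 gives an extension $v$ with
$$H(v/\Theta)\le C\beta\hat E(z)<k^8/2.$$
If $f_e(\nabla_ev/2\Theta)\ge\lambda$, the hinge $(e,\lambda)$ contributes at least $\lambda$ to $H(v/\Theta)$. This cannot happen for the largest $\lambda$. Therefore $f_e(\nabla_ev/2\Theta)$ is either below $1$ or at most twice the contribution of the hinges of $e$. Hence
$$E(v/2\Theta)\le2H(v/\Theta)+k,$$
and (2.1) gives $E^T(z)\le\tilde O(1)(\hat E(z)+\lambda_0)$. □

## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, *Proc. SODA*, 2019.

[2] B. Awerbuch, B. Berger, L. Cowen and D. Peleg, Near-linear time construction of sparse neighborhood covers, *SIAM J. Comput.*, **28**, 1998, p. 263-277.

[3] O. Axelsson and P. S. Vassilevski, Variable-step multilevel preconditioning methods I, *Numer. Linear Algebra Appl.*, **1**, 1994, p. 75-101.

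[4] L. Badea, Convergence rate of a Schwarz multilevel method for the constrained minimization of non-quadratic functionals, *SIAM J. Numer. Anal.*, **44**, 2006, p. 449-477.

[5] L. Badea, *Multigrid methods for variational inequalities*, preprint, Institute of Mathematics of the Romanian Academy.

[6] J. W. Barrett and W. B. Liu, Finite element approximation of the $p$-Laplacian, *Math. Comp.*, **61**, 1993, p. 523-537.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *Proc. FOCS*, 2022.

[8] L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629.

[9] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng and T. Saranurak, A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond, *Proc. FOCS*, 2020.

[10] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, *Proc. FOCS*, 2017.

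[11] L. Diening, M. Fornasier, R. Tomasi and M. Wank, A relaxed Kačanov iteration for the $p$-Poisson problem, *Numer. Math.*, **145**, 2020, p. 1-34.

[12] M. Ghaffari, B. Haeupler and G. Zuzic, Hop-constrained oblivious routing, *Proc. STOC*, 2021.

[13] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak and S. Wang, Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work, arXiv:2510.20456.

[14] R. Kornhuber, Monotone multigrid methods for elliptic variational inequalities I, *Numer. Math.*, **69**, 1994, p. 167-184.

[15] I. Koutis and G. L. Miller, A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians, *Proc. SODA*, 2007.

[16] J. R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, *Invent. Math.*, **160**, 2005, p. 59-95.

[17] Y.-J. Lee and J. Park, On the linear convergence of additive Schwarz methods for the $p$-Laplacian, arXiv:2210.09183.

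[18] S. Loisel, Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS, arXiv:2306.10183.

[19] A. Mądry, Fast approximation algorithms for cut-based problems in undirected graphs, *Proc. FOCS*, 2010.

[20] J. Mandel, A multilevel iterative method for symmetric, positive definite linear complementarity problems, *Appl. Math. Optim.*, **11**, 1984, p. 77-95.

[21] A. Moitra, Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size, *Proc. FOCS*, 2009.

[22] J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.

[23] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, *Proc. STOC*, 2008.

[24] J. Sherman, Nearly maximum flows in nearly linear time, *Proc. FOCS*, 2013.

[25] D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.*, **35**, 2014, p. 835-885.

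[26] X.-C. Tai and J. Xu, Global and uniform convergence of subspace correction methods for some convex optimization problems, *Math. Comp.*, **71**, 2002, p. 105-124.

[27] *Maximum flow and minimum-cost flow in near-linear time*, preprint, arXiv:2612.21496.
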